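\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\def\indep{\perp\!\!\!\perp}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sph{\mathbb{S}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dcov}{dcov}

\title{\Large\bf From Near Equality to Independence:\\
Limits of Testing Conditional Independence via Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transport maps turn a test of $X\indep Y\mid Z$ into an independence test on transformed data $(\xi,\eta,Z)$. We show that, even with exact maps, this step can conceal the fact that $Y$ nearly equals $X$. We use two-component Gaussian mixtures, with no smoothness imposed in $Z$, for which a sign test on five raw observations has power close to one. Suppose that $X$ and $Y$ have dimension $d\ge37$ and that the maps are deterministic, continuous functions of the conditional laws. For every such choice of maps, there are laws with conditional correlation arbitrarily close to one under which $\xi$, $\eta$ and $Z$ are pairwise independent. It follows that no test seeing only the transformed data has worst-case power above its level, at any sample size. For the rectified flow and the optimal transport map, this holds for all $d\ge2$. For arbitrary deterministic functions of the conditional laws, it holds at correlation $1-O(d^{-1/2})$. The main proof combines the Borsuk--Ulam theorem with a duality argument for matchings. The obstruction is absent for scalar variables under moment bounds, and in our model a shared random rotation removes it.
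\end{abstract}

\section{Introduction}

Consider random vectors $X,Y\in\R^d$ and $Z\in\R^{d_z}$, and the problem of deciding between
\begin{equation}
H_0:\ X\indep Y\mid Z\qquad\text{and}\qquad H_1:\ X\not\indep Y\mid Z.
\end{equation}
A long line of work first removes the effect of $Z$ from each variable. For scalar variables this is done by the conditional distribution functions, which lead to the partial copula and to nonparametric residuals (Bergsma, 2011; Patra et al., 2016; Petersen and Hansen, 2021).

He et al. (2025) treat vectors through invertible maps $\xi=f(X,Z)$ and $\eta=g(Y,Z)$, each independent of $Z$. They show that $H_0$ is equivalent to $\eta\indep(\xi,Z)$. Their test, FlowCIT, learns the maps by rectified flows and then applies distance correlation. Its power guarantee concerns a fixed alternative, and they propose other transport maps as a direction for future work. We ask whether any choice of maps and independence test gives a uniform guarantee, even against alternatives as strong as $Y\approx X$.

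It is known that $\xi\indep\eta$ does not imply $H_0$. Spanhel and Kurz (2016) give an example in which the conditional dependence changes sign with $Z$, and Patra et al. (2016, Remark 3.2) give one based on addition modulo one. Both concern one particular transform, and in both $X$ and $Y$ are marginally independent before it is applied. In the other direction, positive quadrant dependence at every value of $Z$ passes to the partial copula (Justus and Vieira, 2026, Proposition 4). One might therefore expect strong positive dependence to survive a well-chosen transport.

General hardness results do not settle the matter. Shah and Peters (2020) show that a test valid over all absolutely continuous nulls has no power beyond its level. When a conditional law is known, however, exact tests are available (Cand\`es et al., 2018). In our model an exact and powerful test is elementary, so any failure is caused by the reduction.

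We answer the question in the negative for deterministic maps. The results concern tests that see only the transformed sample and $Z$, in a Gaussian mixture model with no smoothness imposed in $Z$. They are as follows.
\begin{enumerate}
\item \textit{A lower bound for all continuous maps.} Let $d\ge37$ and let the maps be continuous functions of the conditional laws. No test has worst-case power above its level against $Y\approx X$, at any sample size (Theorem~\ref{thm:main}). The reference laws are arbitrary.
\item \textit{An explicit example for the rectified flow.} For the map used by FlowCIT, the conclusion holds whenever $d\ge2$. In a smooth single-index example with $d=2$ and $d_z=50$, the squared population distance covariance is below $10^{-32}$ (Theorem~\ref{thm:flow}).
\item \textit{A lower bound without continuity.} For arbitrary functions of the conditional laws, the conclusion holds at conditional correlation $1-O(d^{-1/2})$. Even a common-factor model with independent noise requires order $d$ observations, and this order is sharp (Theorem~\ref{thm:all}).
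\item \textit{Two ways around the obstruction.} It does not occur for scalar variables under moment bounds. In our model it disappears if the two maps share a random rotation (Section~\ref{sec:escape}).
\end{enumerate}

Section~\ref{sec:form} sets up the model and states the coupling lemma behind the main result. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:escape} the positive results, and Section~\ref{sec:conc} the remaining questions. Proofs are in the Appendix.

\emph{Notation.} We write $\Sph$ for the unit sphere of $\R^d$ and $\Phi$ for the standard normal distribution function. We set $(a\otimes b)(\xi,\eta)=a(\xi)b(\eta)$ and $(a\oplus b)(\xi,\eta)=a(\xi)+b(\eta)$. The positive part of $x$ is $x_+$. We use the Borsuk--Ulam theorem in the following form: at most $d-1$ continuous odd real functions on $\Sph$ always have a common zero (Matou\v{s}ek, 2003).

\section{Basic Formulation}\label{sec:form}

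\subsection{Transport Schemes and Transport Tests}

Fix $\sigma>0$ and an atomless law $P_Z$ for $Z$. For $u\in\Sph$, let
\[
\mu_u=\tfrac12N(u,\sigma^2I_d)+\tfrac12N(-u,\sigma^2I_d),\qquad\text{so that }\mu_u=\mu_{-u}.
\]
The model $\cM$ consists of all laws with $X\mid Z\sim\mu_{u(Z)}$ and $Y\mid Z\sim\mu_{v(Z)}$, for unknown measurable functions $u(\cdot)$ and $v(\cdot)$.

\begin{Definition}[Transport scheme]
A scheme consists of reference laws $\gamma_1,\gamma_2$ on Euclidean spaces and injective maps $f_u,g_u$ that push $\mu_u$ to $\gamma_1,\gamma_2$, respectively. The maps are jointly Borel in $(u,x)$ and depend on $u$ only through $\mu_u$; that is, $f_u=f_{-u}$ and $g_u=g_{-u}$. The scheme is continuous if $u\mapsto f_u(x)$ and $u\mapsto g_u(x)$ are continuous for every $x$.
\end{Definition}

The transformed variables are $\xi=f_{u(Z)}(X)$ and $\eta=g_{v(Z)}(Y)$. Write $\gamma=\gamma_1\otimes\gamma_2$. Under every null in $\cM$, the triple $(\xi,\eta,Z)$ has law $\gamma\otimes P_Z$.

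\begin{Definition}[Transport test]
A transport test is a possibly randomized test based on $(\xi_i,\eta_i,Z_i)_{i\le n}$. It may use $\sigma$, $P_Z$ and the scheme, but not the unknown functions $u(\cdot)$ and $v(\cdot)$.
\end{Definition}

With exact maps, FlowCIT is a transport test for every independence measure, splitting rule and method of combining $p$-values. Exact maps also meet any assumption on the rate of estimation error.

\begin{Example}[Rectified flow]\label{ex:flow}
In an orthonormal basis containing $u$, both $\mu_u$ and $N(0,I_d)$ are product measures. The rectified flow therefore acts on each coordinate separately. Each scalar flow is increasing and preserves the interpolating marginals (He et al., 2025, Lemma 2), so it is the increasing rearrangement. Hence
\begin{equation}\label{eq:flow}
f_u(x)=g_u(x)=\tau(u^\top x)\,u+\sigma^{-1}(I_d-uu^\top)x,
\end{equation}
where $\Phi\circ\tau$ is the distribution function of $\frac12N(1,\sigma^2)+\frac12N(-1,\sigma^2)$. The function $\tau$ is odd and increasing. This scheme is continuous. Since \eqref{eq:flow} is the gradient of a convex function, it is also the quadratic optimal transport map to $N(0,I_d)$.
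\end{Example}

\subsection{Nearly Equal Alternatives}

Our alternatives are
\[
\cA(\eps)=\bigl\{P\in\cM:\ \E(\|X-Y\|^2\mid Z)\le\eps\ \text{almost surely}\bigr\}.
\]
Given $Z$, both vectors have mean zero and total variance $1+d\sigma^2$. On $\cA(\eps)$, the conditional correlation $\E(X^\top Y\mid Z)/(1+d\sigma^2)$ is therefore at least $1-\eps/2$ almost surely. Such dependence is easy to find in the raw data.

\begin{Lemma}[Five observations suffice]\label{lem:sign}
The test that rejects when $X_i^\top Y_i>0$ for all $i\le5$ has size $1/32$ under every null in $\cM$. If $\eps\ge4d\sigma^2$, its power on $\cA(\eps)$ is at least $1-25\eps$.
\end{Lemma}

For $X\sim\mu_u$, call $\sgn(u^\top X)$ the \emph{label} of $X$, with $\sgn(0)=1$. The point $\sgn(u^\top X)u$ is the nearer of the two centers, so $\E\|X-\sgn(u^\top X)u\|^2\le d\sigma^2$. By the triangle inequality, every coupling of $\mu_u$ and $\mu_v$ satisfies
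\begin{equation}\label{eq:label}
\bigl(\E\|X-Y\|^2\bigr)^{1/2}\le2\sigma\sqrt d+\|u-v\|+2\,P(\text{the labels differ})^{1/2}.
\end{equation}

\subsection{From Equal Labels to Independence}

After transport, the two labels become the functions
\begin{equation}\label{eq:ab}
a_u(\xi)=\sgn\{u^\top f_u^{-1}(\xi)\},\qquad b_u(\eta)=\sgn\{u^\top g_u^{-1}(\eta)\}.
\end{equation}
Replacing $u$ by $-u$ leaves the maps unchanged and reverses the labels. Thus $a_u$ and $b_u$ are odd in $u$, whatever the scheme. The next lemma shows that this symmetry, together with continuity, allows equal labels to be hidden completely.

\begin{Lemma}[Coupling lemma]\label{lem:couple}
Let $d\ge37$, and let $\gamma_1,\gamma_2$ be atomless laws on Euclidean spaces. Let $u\mapsto a_u\in L_1(\gamma_1)$ and $u\mapsto b_u\in L_1(\gamma_2)$ be continuous odd maps on $\Sph$ whose values are $\pm1$-valued functions with mean zero. Let $\Pi_u$ be the set of couplings of $\gamma_1$ and $\gamma_2$ under which $a_u(\xi)=b_u(\eta)$ almost surely. Then there is a probability measure $\Lambda$ on $\{(u,\pi):\pi\in\Pi_u\}$ such that
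\[
\int\pi\,d\Lambda(u,\pi)=\gamma_1\otimes\gamma_2.
\]
\end{Lemma}

\begin{Remark}
The proof draws on several known ideas. Its combinatorial part adapts the monotonicity argument of Bienstock and Seymour (1991) and the duality arguments of Bienstock et al. (1991) and Diestel and Oum (2021). It applies them to a weighted version of the matching function whose submodularity was shown by S{\ae}ther and Telle (2016). Adding up lower bounds from disjoint regions by a topological argument is the Lusternik--Schnirelmann method; see Guth (2009). Topological obstructions to continuous normalization also occur in equivariant learning (Dym et al., 2024).
\end{Remark}

\section{Lower Bounds}\label{sec:lower}

We say that a scheme is \emph{blind at $\eps$} if both of the following hold.
\begin{enumerate}
\item[(B1)] Under some $P\in\cA(\eps)$, the variables $\xi$, $\eta$ and $Z$ are pairwise independent.
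\item[(B2)] For every $n$, every $\alpha$ and every transport test of level $\alpha$,
\[
\inf_{P\in\cA(\eps)}P(\text{reject})\le\alpha.
\]
\end{enumerate}

\subsection{Continuous Schemes}

\begin{Theorem}\label{thm:main}
Let $d\ge37$ and $\sigma>0$. Every continuous scheme is blind at $\eps=4d\sigma^2$. The laws in (B1) and (B2) can be chosen so that $X$ and $Y$ have the same conditional law.
\end{Theorem}

As $\sigma\to0$ with $d$ fixed, the conditional correlation and the power of the test in Lemma~\ref{lem:sign} both tend to one. The worst-case power of every transport test stays at or below its level.

\begin{Remark}
Theorem~\ref{thm:main} is compatible with the equivalence of He et al. (2025) and with consistency against a fixed alternative. The unfavorable law in (B2) depends on the test and on $n$, and its function $u(\cdot)$ is a step function. The theorem shows that a change of continuous maps, or of the independence test, cannot make that consistency uniform over $\cA(\eps)$.
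\end{Remark}

\subsection{The Rectified Flow}

For \eqref{eq:flow}, two dimensions suffice and the coupling is explicit. Identify $\R^2$ with $\mathbb C$. Let $R_1,R_2,\Psi$ be independent, with $R_j^2\sim\chi^2_2$, $R_j\ge0$, and $\Psi$ uniform on $[0,2\pi)$. For an angle $\theta$, set
\begin{equation}\label{eq:circle}
u=e^{i\theta},\quad \xi=R_1e^{i(\theta+\Psi)},\quad \eta=R_2e^{i(\theta-\Psi)},\quad X=f_u^{-1}(\xi),\quad Y=f_u^{-1}(\eta).
\end{equation}
The directions of $\xi$ and $\eta$ are mirror images across the line spanned by $u$, so the labels agree.

\begin{Theorem}\label{thm:flow}
Consider the scheme \eqref{eq:flow} with any $\sigma>0$.
\begin{enumerate}
\item For every $d\ge2$, it is blind at $\eps=4d\sigma^2$.
\item Let $d=2$ and $Z\sim N(0,I_{d_z})$, independent of $(R_1,R_2,\Psi)$. Take $\theta=Z_1+\dots+Z_{d_z}$ in \eqref{eq:circle}. The resulting law belongs to $\cA(8\sigma^2)$, and
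\[
\dcov^2\{\eta,(\xi,Z)\}=\dcov^2\{\xi,(\eta,Z)\}\le8\,(8e)^{-d_z/2}.
\]
\end{enumerate}
\end{Theorem}

Here $\dcov$ is the distance covariance of Sz\'ekely et al. (2007). Part 2 concerns the population criterion of FlowCIT under one law with analytic $u(\cdot)$. At $d_z=50$, a value used in the simulations of He et al. (2025), the bound is below $10^{-32}$.

\subsection{Arbitrary Schemes}

A discontinuous scheme can select one point from each pair $\{u,-u\}$ and store the corresponding label in the sign of the first coordinate. To defeat such schemes we let $u(Z)$ and $v(Z)$ differ slightly. We also consider the common-factor model
\begin{equation}\label{eq:factor}
X=S\,u(Z)+\sigma N_1,\qquad Y=S\,v(Z)+\sigma N_2,\qquad \|u(Z)-v(Z)\|\le\delta,
\end{equation}
where $S$ is a fair sign, $N_1,N_2\sim N(0,I_d)$, and $S,N_1,N_2,Z$ are independent.

\begin{Theorem}\label{thm:all}
Let $d\ge2$ and $\sigma>0$, and consider any scheme, continuous or not.
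\begin{enumerate}
\item The scheme is blind at $\eps=8d\sigma^2+46\,d^{-1/2}$.
\item For every $\delta>0$, the worst-case power over \eqref{eq:factor} of a transport test of level $\alpha$ is at most $\alpha+\frac12(e^{2n/d}-1)^{1/2}$.
\end{enumerate}
The order $n\asymp d$ in part 2 is sharp. For fixed $\sigma$ and $\delta\le1$, the scheme \eqref{eq:flow} admits a transport test with any prescribed level and power in $(0,1)$ that uses $O(d)$ observations.
\end{Theorem}

\section{Scalar Variables and Randomized Maps}\label{sec:escape}

The restriction $d\ge2$ is not an artifact of our mixture family. For scalar variables, the monotone transform detects near equality under moment conditions alone.

\begin{Proposition}\label{prop:scalar}
Let $X,Y$ be scalar with continuous conditional distribution functions. Suppose that, almost surely, the conditional variance of $X$ is at least $1$ and its conditional fourth central moment is at most $M$. Put $r=1/(48M)$. If $\E\{(X-Y)^2\mid Z\}\le r^2/18$ almost surely, then
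\[
P\{F_{X\mid Z}(X\mid Z)\le r,\ F_{Y\mid Z}(Y\mid Z)>1-r\}\le r^2/2.
\]
\end{Proposition}

Under $H_0$ this probability equals $r^2$, so a binomial test is uniformly consistent.

For vectors, the restriction to deterministic maps is essential. Draw one direction $\vartheta$ uniformly from $\Sph$, independently of the data. Use for both variables the Rosenblatt transform to $N(0,I_d)$, computed in an orthonormal basis that starts with $\vartheta$.

\begin{Proposition}\label{prop:random}
With these maps, reject when the first coordinates of $\xi_i$ and $\eta_i$ have the same sign for all $i\le5$. This test has size $1/32$ under every null in $\cM$. If $4d\sigma^2\le\eps\le1$, its power on $\cA(\eps)$, averaged over $\vartheta$, is at least $1-15\sqrt\eps$.
\end{Proposition}

This is the random hyperplane device of Goemans and Williamson (1995). The lower bounds apply to each realization of $\vartheta$, but no single law is unfavorable for most realizations.

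\section{Conclusion}\label{sec:conc}

Exact transport preserves the hypothesis of conditional independence, yet it can make near equality undetectable in the worst case. For $d\ge37$, no deterministic continuous scheme avoids this. In our model, power is recovered by keeping the original coordinates or by randomizing the maps.

We do not claim that $37$ is the smallest dimension in Theorem~\ref{thm:main}. For general continuous schemes, the range $2\le d\le36$ remains open. We also do not know whether the term $d^{-1/2}$ in Theorem~\ref{thm:all} can be removed in some fixed dimension.

\newpage
\appendix
\setcounter{Theorem}{0}
\renewcommand{\theTheorem}{S.\arabic{Theorem}}
\begin{center}\textbf{\LARGE APPENDIX}\end{center}

\section{Proof of Lemma~\ref{lem:couple}}

We prove an inequality for matchings, transfer it to paths on the sphere, and then use it in a separation argument.

\subsection{An Inequality for Matchings}

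\begin{Lemma}\label{lem:match}
Let $V$ consist of $N$ rows and $N$ columns, with real edge weights $G_{ij}$. For $F\subseteq V$, let $w(F)$ be the largest weight of a possibly empty matching whose edges each have exactly one end in $F$. Suppose some set can be turned into its complement by adding or deleting one element at a time, with $w\le\omega$ throughout. Then $\sum_{i,j}G_{ij}\le2N\omega$.
\end{Lemma}

\begin{proof}
\emph{Step 1. Submodularity.} Clearly $w(F)=w(F^c)\ge0$ and $w(\emptyset)=0$. By linear programming duality for bipartite matchings, $w(F)$ is the minimum of $\sum_{x\in V}h_x$ over all $h\ge0$ with $h_i+h_j\ge G_{ij}$ on the edges crossing $F$. Let $h,h'$ be optimal for $F,F'$. Define
\[
(h^\cap,h^\cup)=
\begin{cases}
(\max(h,h'),\min(h,h'))&\text{on }F\cap F',\\
(h',h)&\text{on }F\setminus F',\\
(h,h')&\text{on }F'\setminus F,\\
(\min(h,h'),\max(h,h'))&\text{outside }F\cup F'.
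\end{cases}
\]
An edge from $F\cap F'$ to the second, third or fourth region crosses $F'$, $F$ or both, respectively. In each case $h^\cap$ satisfies its constraint. In the same way, $h^\cup$ is feasible for $F\cup F'$. Since $h^\cap+h^\cup=h+h'$,
\[
w(F\cap F')+w(F\cup F')\le w(F)+w(F').
\]

\emph{Step 2. Chains can be made increasing.} Let $\cL=\{F:w(F)\le\omega\}$. A \emph{chain} is a sequence $F_0,\dots,F_k$ in $\cL$ with $|F_i\setminus F_{i-1}|\le1$. Write $F\to F'$ if a chain leads from $F$ to $F'$. This relation is transitive, and it holds whenever $F'\subseteq F$ and both lie in $\cL$. Also, $F\to F'$ implies $F'^c\to F^c$.

We claim that if $F\to F'$, then an increasing chain leads from a subset of $F$ to a superset of $F'$. Among chains of a fixed length with such endpoints, minimize $\sum w(F_i)$ and then $\sum|F_i|$. If $w(F_{i-1}\cup F_i)<w(F_i)$, replacing $F_i$ by this union would give a better chain. Submodularity therefore gives $w(F_{i-1}\cap F_i)\le w(F_{i-1})$. We may then replace $F_{i-1}$ by this intersection, so minimality forces $F_{i-1}\subseteq F_i$.

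\emph{Step 3. We have $\emptyset\to V$.} Suppose not. Choose a maximal family $\cS\subseteq\cL$ that contains $\emptyset$ and in which no $S,S'$ satisfy $S\to S'^c$. If $S\in\cS$ and $S\to T$, then adding $T$ preserves this property, by transitivity and complementation. Hence $\cS$ is closed under $\to$. By hypothesis, some $F$ satisfies $F\to F^c$ and $F^c\to F$. Neither $F$ nor $F^c$ is in $\cS$.

Let $H\subseteq F$ be an inclusion-minimal member of $\cL\setminus\cS$. By maximality of $\cS$, we have $H\to S^c$ for some $S\in\cS\cup\{H\}$. Here $S^c\notin\cS$. For $S\in\cS$ this follows from the defining property, and for $S=H$ it follows from $H^c\to F^c$.

Step 2 gives an increasing chain $H_0,\dots,H_k$ with $H_0\subseteq H$ and $H_k\supseteq S^c$. Since $H_0\to S^c$, we have $H_0\notin\cS$, and so $H_0=H$. Moreover $H_k^c\subseteq S\setminus H$, so $H_k^c$ is empty or a subset of a member of $\cS$. Thus $H_k^c\in\cS$. The same argument for $F^c$ gives an increasing chain $K=K_0,\dots,K_l$ with $K\subseteq F^c$ and $K_l^c\in\cS$.

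Let $T$ minimize $w$ subject to $H\subseteq T\subseteq K^c$. Then $w(H_i\cap T)\ge w(T)$, so $w(H_i\cup T)\le w(H_i)\le\omega$. It follows that $T\to H_k\cup T\to H_k$. Symmetrically, $T^c\to K_l$. Hence $K_l^c\to T\to H_k$, which contradicts the defining property of $\cS$.

\emph{Step 4. Counting.} By Steps 2 and 3, there are nested sets $V_k\in\cL$ with $|V_k|=k$, for $0\le k\le2N$. Number the rows, and separately the columns, in their order of entry. Then $V_k$ consists of the first $p$ rows and the first $k-p$ columns, for some $p$. The edges with $i+j=k+1$ form a matching. Each crosses $V_k$, because $i\le p$ exactly when $j>k-p$. Their total weight is therefore at most $\omega$. Summing over $1\le k\le2N-1$ completes the proof.
\end{proof}

\subsection{Paths on the Sphere}

In the setting of Lemma~\ref{lem:couple}, put $A_u^\pm=\{a_u=\pm1\}$ and $B_u^\pm=\{b_u=\pm1\}$. A \emph{step function} $G(\xi,\eta)$ is one that is constant on the cells of a product of two finite Borel partitions. Given such a $G$, let $m(C,D)$ be the maximum of $\int G\,d\pi$ over nonnegative measures $\pi$ whose marginals are at most $\gamma_1|_C$ and $\gamma_2|_D$. Changing $C$ or $D$ on a set of measure $t$ changes $m(C,D)$ by at most $t\|G\|_\infty$.

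A \emph{square of side $r$} is a set $R=C\times D$ with $\gamma_1(C)=\gamma_2(D)=r>0$. Define the continuous even function
\[
m_R(u)=m(C\cap A_u^+,D\cap B_u^+)+m(C\cap A_u^-,D\cap B_u^-).
\]

\begin{Lemma}\label{lem:path}
For every square $R$ of side $r$, there is a continuous odd function $\chi_R$ on $\Sph$ such that
\[
\chi_R(u)=0\quad\Longrightarrow\quad m_R(u)\ge\frac1{2r}\int_RG\,d\gamma.
\]
\end{Lemma}

\begin{proof}
Consider a path joining two antipodal points, and let $\omega$ be the maximum of $m_R$ on it. We first show that $\int_RG\,d\gamma\le2r\omega$.

Given $\delta>0$, choose $u_0,\dots,u_k=-u_0$ on the path so that consecutive pairs $(A_{u_l}^+,B_{u_l}^+)$ differ in total measure at most $\delta$. These sets and the cells of $G$ generate finite partitions of $C$ and $D$. Since the measures are atomless, we can cut each of $C$ and $D$ into $N$ pieces of mass $r/N$, all but $O(1)$ of which lie within one cell.

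Choose a point in each piece, and let $G_{ij}$ be the values of $G$ at these points. Let $F_l$ consist of the rows in $A_{u_l}^+$ and the columns in $B_{u_l}^-$. Then $F_k=F_0^c$, and an edge crosses $F_l$ exactly when its two labels agree. By integrality of the bipartite matching polytope,
\[
\frac rN\,w(F_l)=m_R(u_l)+O(1/N),\qquad \frac{r^2}{N^2}\sum_{i,j}G_{ij}=\int_RG\,d\gamma+O(1/N).
\]
Pass from $F_{l-1}$ to $F_l$ one element at a time. Every intermediate set satisfies $(r/N)w\le\omega+\delta\|G\|_\infty+O(1/N)$. Apply Lemma~\ref{lem:match}, and let $N\to\infty$ and then $\delta\to0$. This proves the claim.

The set $O=\{u:m_R(u)<(2r)^{-1}\int_RG\,d\gamma\}$ is open and symmetric. Its components are path connected, so by the claim none contains an antipodal pair. They therefore come in opposite pairs. Give opposite signs to the two members of each pair. Let $\chi_R(u)$ be the distance from $u$ to $\Sph\setminus O$, multiplied by the sign of its component, and let $\chi_R=0$ outside $O$.
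\end{proof}

\subsection{The Separation Argument}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
\emph{Step 1. A separating function.} The couplings of $\gamma_1$ and $\gamma_2$ form a weakly compact set. The map $(u,\pi)\mapsto\int a_u\otimes b_u\,d\pi$ is continuous. Indeed, $a_u$ and $b_u$ can be approximated in $L_1$ by continuous functions bounded by one, and the error is uniform in $\pi$ because the marginals are fixed. Hence $\{(u,\pi):\pi\in\Pi_u\}$ is compact, and the mixtures $\int\pi\,d\Lambda$ form a compact convex set.

Suppose $\gamma$ is not in this set. Then a bounded continuous function $G$ separates it strictly. By tightness and uniform continuity on compact sets, $G$ can be approximated by a step function in $L_1(\pi)$, uniformly over couplings. After subtracting a constant, we obtain a step function with
\begin{equation}\label{eq:sep}
\int G\,d\pi\le0\quad\text{for all }u\in\Sph,\ \pi\in\Pi_u,\qquad \Delta:=\int G\,d\gamma>0.
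\end{equation}
Maximizing over $\Pi_u$ is a finite transportation problem. By duality, and after adding a nonnegative constant to the dual solution, for each $u$ there are finitely valued functions $\phi,\psi$ with
\begin{equation}\label{eq:dual}
\int\phi\,d\gamma_1+\int\psi\,d\gamma_2=0,\qquad G\le\phi\oplus\psi\ \text{ on }\{a_u(\xi)=b_u(\eta)\}.
\end{equation}

Fix $u_0$, and write $A^\pm=A_{u_0}^\pm$ and $B^\pm=B_{u_0}^\pm$. Subtracting from $G$ the function $\phi\oplus\psi$ for $u_0$ preserves \eqref{eq:sep}. We may thus assume that
\[
G\le0\ \text{ on }\cD=(A^+\times B^+)\cup(A^-\times B^-),\qquad L:=-\int_{\cD}G\,d\gamma\ge0.
\]

\emph{Step 2. Confining the excess to small squares.} The first generation of squares consists of $A^+\times B^-$ and $A^-\times B^+$. The integral of $G$ over their union is $L+\Delta$.

Suppose generation $l\le4$ consists of $2^l$ squares $C\times D$ of side $2^{-l}$, where the sets $C$ partition the first space and the sets $D$ partition the second. The conditions $\int_Ca_u\,d\gamma_1=\int_Db_u\,d\gamma_2=0$ are at most $32$ odd equations, so some $u$ satisfies them all. The restriction of $2^{l+1}\gamma$ to the union of all the squares $(C\cap A_u^\pm)\times(D\cap B_u^\pm)$ belongs to $\Pi_u$. By \eqref{eq:sep}, the integral of $G$ over this union is at most zero. Discard it, and let the squares $(C\cap A_u^\pm)\times(D\cap B_u^\mp)$ form generation $l+1$.

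Generation 5 has $32$ squares of side $1/32$, over which $G$ has total integral at least $L+\Delta$. For $s=\pm$, let $\cR^s$ be the $16$ squares inside $A^s\times B^{-s}$. Adding a multiple of $a_{u_0}(\xi)-b_{u_0}(\eta)$ to $G$ affects neither \eqref{eq:sep} nor the values on $\cD$. It transfers any desired amount of the integral between $\cR^+$ and $\cR^-$. We may therefore assume that
\begin{equation}\label{eq:squares}
\sum_{R\in\cR^s}\int_RG\,d\gamma\ge\frac{L+\Delta}2,\qquad s=\pm.
\end{equation}
From now on $G$ is fixed, and $m$ and $\chi_R$ refer to it.

\emph{Step 3. One direction that serves all squares.} For $s,t\in\{+,-\}$ and $u\in\Sph$, put
\[
A^{s,t}=A^s\cap A_u^t,\qquad B^{s,t}=B^s\cap B_u^t,\qquad m^{s,t}=m(A^{s,t},B^{-s,t}).
\]
Consider the $32$ functions $\chi_R$ together with
\[
\int a_ua_{u_0}\,d\gamma_1,\qquad\int b_ub_{u_0}\,d\gamma_2,\qquad m^{+,+}-m^{+,-},\qquad m^{-,+}-m^{-,-}.
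\]
These are $36\le d-1$ continuous odd functions of $u$. Fix a common zero. Every $A^{s,t}$ and $B^{s,t}$ then has measure $1/4$.

The squares have disjoint sides, so the measures that define the quantities $m_R(u)$ can be added. By Lemma~\ref{lem:path} and \eqref{eq:squares},
\[
m^{s,+}+m^{s,-}\ge\sum_{R\in\cR^s}m_R(u)\ge16\cdot\frac{L+\Delta}2.
\]
The two terms on the left are equal. Hence
\begin{equation}\label{eq:low}
m^{s,t}\ge4(L+\Delta)\qquad\text{for all }s,t.
\end{equation}

\emph{Step 4. An incompatible upper bound.} Take $\phi,\psi$ as in \eqref{eq:dual} for the present $G$ and $u$, and put $Q^{s,t}=A^{s,t}\times B^{s,t}\subseteq\cD$. On each $Q^{s,t}$, the negative part of $\phi\oplus\psi$ is at most $-G$. The integrals of $\phi\oplus\psi$ over the four sets sum to $\frac14(\int\phi\,d\gamma_1+\int\psi\,d\gamma_2)=0$. Therefore
\begin{equation}\label{eq:abs}
\sum_{s,t}\int_{Q^{s,t}}|\phi\oplus\psi|\,d\gamma\le2L.
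\end{equation}

For independent bounded real variables $U,V$, there is a number $\lambda$ with
\[
\E|U-\lambda|+\E|V-\lambda|\le2\E|U-V|.
\]
To see this, draw $\lambda$ from the equal mixture of the two laws. With independent copies $U',V'$, the left side has mean $\E|U-V|+\frac12(\E|U-U'|+\E|V-V'|)$. This is at most $2\E|U-V|$, because $2\E|U-V|-\E|U-U'|-\E|V-V'|=2\int(F_U-F_V)^2$.

Apply this to $\phi$ on $A^{s,t}$ and $-\psi$ on $B^{s,t}$, under the normalized measures, to obtain $\lambda^{s,t}$. Set $\tilde\phi=\phi-\lambda^{s,t}$ on $A^{s,t}$ and $\tilde\psi=\psi+\lambda^{s,t}$ on $B^{s,t}$. Then
\[
4\int_{A^{s,t}}|\tilde\phi|\,d\gamma_1+4\int_{B^{s,t}}|\tilde\psi|\,d\gamma_2\le32\int_{Q^{s,t}}|\phi\oplus\psi|\,d\gamma.
\]
By \eqref{eq:abs}, $\int|\tilde\phi|+\int|\tilde\psi|\le16L$. Since $\int\tilde\phi+\int\tilde\psi=0$, we get $\int\tilde\phi_++\int\tilde\psi_+\le8L$.

For each $t$, choose $s=s(t)$ with $\lambda^{s,t}\le\lambda^{-s,t}$. On $A^{s,t}\times B^{-s,t}$ we have $a_u=b_u$, so
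\[
G\le\phi\oplus\psi=\tilde\phi\oplus\tilde\psi+\lambda^{s,t}-\lambda^{-s,t}\le\tilde\phi_+\oplus\tilde\psi_+.
\]
The rectangles for $t=+$ and $t=-$ have disjoint sides. Hence $m^{s(+),+}+m^{s(-),-}\le8L$. This contradicts \eqref{eq:low}, because $\Delta>0$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{From Mixtures to Tests}

The following randomization over small cells is standard; a related device appears in Shah and Peters (2020). Let $W$ be a random index. For each value $w$, suppose we have directions $u_w,v_w$ and a coupling $\pi_w$ of $\gamma_1$ and $\gamma_2$, all measurable in $w$. Put $\bar\pi=\E\pi_W$.

A measurable function $w(\cdot)$ defines a law in $\cM$. Given $Z$, take $w=w(Z)$, draw $(\xi,\eta)\sim\pi_w$, and set $X=f_{u_w}^{-1}(\xi)$ and $Y=g_{v_w}^{-1}(\eta)$. These inverses are measurable because $(u,x)\mapsto(u,f_u(x))$ and its analogue for $g$ are injective Borel maps.

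\begin{Lemma}\label{lem:hide}
For every transport test of level $\alpha$ and every integer $J\ge1$, some $w(\cdot)$ with at most $J$ values gives power at most
\[
\alpha+\mathrm{TV}(\bar\pi^{\otimes n},\gamma^{\otimes n})+n^2/(2J).
\]
If $\bar\pi=\gamma$ and every $w$ gives $\E\|X-Y\|^2\le\eps$, then the scheme is blind at $\eps$.
\end{Lemma}

\begin{proof}
Partition the range of $Z$ into $J$ cells of equal probability, and assign independent copies of $W$ to the cells. With probability at least $1-n^2/(2J)$, the observations fall in distinct cells. Given any such values of $Z_1,\dots,Z_n$, the pairs $(\xi_i,\eta_i)$ have law $\bar\pi^{\otimes n}$ after averaging over the assignment. The average power therefore obeys the bound, and so does the power for some assignment.

If $\bar\pi=\gamma$, letting $J\to\infty$ gives (B2). Since $P_Z$ is atomless, there is also a function $w(\cdot)$ with $w(Z)$ distributed as $W$. This gives (B1).
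\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The reference laws are atomless because the maps are injective. The functions \eqref{eq:ab} have mean zero and are odd in $u$. For bounded continuous $h$,
\[
\int h\,a_u\,d\gamma_1=\int h\{f_u(x)\}\sgn(u^\top x)\,d\mu_u(x)
\]
is continuous in $u$, by dominated convergence. Thus $u\mapsto a_u$ is weakly continuous in $L_2(\gamma_1)$. All these functions have norm one, so the map is strongly continuous in $L_2$, and hence in $L_1$. The same holds for $b_u$.

Let $W=(u,\pi)$ have the law $\Lambda$ of Lemma~\ref{lem:couple}, and take $v=u$. The labels agree almost surely, so \eqref{eq:label} gives $\E\|X-Y\|^2\le4d\sigma^2$ for every value of $W$. Lemma~\ref{lem:hide} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:flow}}

\emph{Part 1.} In \eqref{eq:circle}, each of $\xi$ and $\eta$ is standard normal for every $\theta$. By \eqref{eq:flow}, both labels equal $\sgn(\cos\Psi)$. If $\theta$ is uniform on the circle, then $(\theta+\Psi,\theta-\Psi)$ is uniform on the torus, so $\xi\indep\eta$. For $d>2$, pad $u$ with zeros and append independent standard normal coordinates to $\xi$ and $\eta$. Now apply \eqref{eq:label} and Lemma~\ref{lem:hide} with $W=\theta$.

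\emph{Part 2.} Membership in $\cA(8\sigma^2)$ follows from \eqref{eq:label}. The two distance covariances are equal by the symmetry $\Psi\mapsto-\Psi$. Let $\nu$ be the joint law of $\eta$ and $(\xi,Z)$ minus the product of their laws. Then
\[
\dcov^2\{\eta,(\xi,Z)\}=\iint\|\eta-\eta'\|\,\|(\xi,z)-(\xi',z')\|\,d\nu\,d\nu.
\]
Use the identity $\|x\|=(4\pi)^{-1/2}\int_0^\infty(1-e^{-t\|x\|^2})t^{-3/2}dt$. Since $\nu$ has zero marginals, the last display equals $(4\pi)^{-1}\iint H(s,t)(st)^{-3/2}\,ds\,dt$, where
\[
H(s,t)=\iint e^{-s\|\eta-\eta'\|^2-t\|\xi-\xi'\|^2-t\|z-z'\|^2}\,d\nu\,d\nu.
\]

Averaging a Gaussian kernel over the radii gives a continuous positive definite function on the circle:
\[
\E\exp\bigl(-t|R_1e^{ix}-R_2e^{ix'}|^2\bigr)=\sum_{k\in\mathbb Z}c_k(t)e^{ik(x-x')},\qquad c_k(t)\ge0,\quad\sum_kc_k(t)\le1.
\]
Given $Z$, the mean of $\exp(ik\arg\eta+il\arg\xi)$ is $e^{2ik\theta}$ if $k=l$, and zero otherwise. Under the product law it vanishes unless $k=l=0$. Hence, with $Z'$ an independent copy of $Z$,
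\[
H(s,t)=\sum_{k\ne0}c_k(s)c_k(t)\,\E\bigl\{e^{2ik(\theta-\theta')-t\|Z-Z'\|^2}\bigr\}.
\]
The expectation equals $(y^{-1/2}e^{-4k^2/y})^{d_z}$ with $y=1+4t$. For $k\ne0$ it is at most $(8e)^{-d_z/2}$, the maximum being attained at $|k|=1$ and $y=8$.

Replacing the expectation by $1$ gives the same formula for $Z\equiv0$. Its integral is then the squared distance covariance of two standard bivariate normal vectors. This is at most $\E(\|\xi-\xi'\|\|\eta-\eta'\|)+\E\|\xi-\xi'\|\,\E\|\eta-\eta'\|\le8$, which proves the bound. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

\emph{Step 1. A nearly independent mixture.} Let $(a_u)$ and $(b_u)$ be any odd families of mean-zero functions bounded by one. Take a finite symmetric set $\mathcal N\subset\Sph$ whose open balls of radius $\delta/2$ cover $\Sph$. For $p\in\Sph$, define probability weights $\rho_u(p)\propto(\delta/2-\|p-u\|)_+$ on $u\in\mathcal N$. The maps
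\[
\bar a_p=\sum_u\rho_u(p)a_u,\qquad \bar b_p=\sum_u\rho_u(p)b_u
\]
are continuous and odd in $p$.

Let $k=\lceil d/2\rceil$. Choose $p_1,\dots,p_k$ successively so that the $\bar a_{p_j}$ are pairwise orthogonal in $L_2(\gamma_1)$ and the $\bar b_{p_j}$ are pairwise orthogonal in $L_2(\gamma_2)$. This is possible because each choice involves at most $2(k-1)\le d-1$ odd equations.

Let $W=(u,v)$ with probability $k^{-1}\sum_j\rho_u(p_j)\rho_v(p_j)$. Every possible value has $\|u-v\|\le\delta$. Put $c_w=a_u\otimes b_v$ and
\[
\bar c=\E c_W=\frac1k\sum_j\bar a_{p_j}\otimes\bar b_{p_j}.
\]
By orthogonality, every section of $\bar c$, in either variable, has $L_2$ norm at most $\beta:=k^{-1/2}\le(2/d)^{1/2}$.

\emph{Step 2. Proof of part 1.} Use the labels \eqref{eq:ab} in Step 1, and define
\[
e_w=\frac{c_w-\bar c}{1+|\bar c|}.
\]
Then $|e_w|\le1$, $\E e_W=0$ and $|e_w-c_w|\le2|\bar c|$. Since $c_w$ integrates to zero in each variable, the two partial means and the overall mean of $e_w$ are bounded by $2\beta$ in absolute value. Subtract the two partial means and add back the overall mean, obtaining $e_w^\circ$ with $|e_w^\circ|\le1+6\beta$.

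The density $1+e_w^\circ/(1+6\beta)$ with respect to $\gamma$ defines a coupling $\pi_w$, and $\E\pi_W=\gamma$. As $c_w^2=1$,
\[
\int c_w\,d\pi_w=\frac{\int c_we_w\,d\gamma}{1+6\beta}\ge\frac{1-2\beta}{1+6\beta}\ge1-8\beta.
\]
The labels therefore differ with probability at most $4\beta$. By \eqref{eq:label},
\[
\E\|X-Y\|^2\le8d\sigma^2+2(\delta+4\sqrt\beta)^2.
\]
For small $\delta$ this is at most $8d\sigma^2+46d^{-1/2}$, because $32\sqrt2<46$. Apply Lemma~\ref{lem:hide}.

\emph{Step 3. Proof of part 2.} Under \eqref{eq:factor}, the conditional density of $(X,Y)$ with respect to $\mu_u\otimes\mu_v$ is $1+\tanh(u^\top x/\sigma^2)\tanh(v^\top y/\sigma^2)$. Use Step 1 with $a_u(\xi)=\tanh\{u^\top f_u^{-1}(\xi)/\sigma^2\}$ and the analogous $b_u$. Then $\bar\pi$ has density $1+\bar c$, so
\[
\chi^2(\bar\pi^{\otimes n}\,\|\,\gamma^{\otimes n})\le(1+2/d)^n-1\le e^{2n/d}-1.
\]
The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and Lemma~\ref{lem:hide} give the bound.

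\emph{Step 4. Sharpness.} Use the scheme \eqref{eq:flow}. Under $H_0$, the variable $\xi^\top\eta$ has mean zero and variance $d$. Under \eqref{eq:factor} with $\delta\le1$, its conditional mean is $\kappa^2u^\top v\ge\kappa^2/2$, where $\kappa=\E\,\tau(1+\sigma N)>0$ for $N\sim N(0,1)$. Its second moment is at most $2d$, because the density in Step 3 is at most $2$. Since $\kappa$ does not depend on $d$, Chebyshev's inequality for the sample mean of $\xi^\top\eta$ shows that $O(d)$ observations suffice. \qed

\section{Proofs of the Positive Results}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Under $H_0$, the variable $X^\top Y$ is symmetric and has no atom at zero, which gives the size. If $X^\top Y\le0$, then $\|X-Y\|\ge\|X\|$. On $\cA(\eps)$, Markov's inequality therefore gives
\[
P(X^\top Y\le0)\le P(\|X-Y\|\ge\tfrac12)+P(\|X\|<\tfrac12)\le4\eps+4d\sigma^2\le5\eps.
\]
A union bound over the five observations gives the power.
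\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Condition on $Z$. Let $q_1$ and $q_2$ be the $r$ and $1-2r$ quantiles of $X$, and let $X'$ be an independent copy. Both $X$ and $X'$ lie in $[q_1,q_2]$ except with probability at most $6r$, and $\E(X-X')^4\le8M$. By the Cauchy--Schwarz inequality,
\[
2\le\E(X-X')^2\le(q_2-q_1)^2+(48Mr)^{1/2},
\]
so $q_2-q_1\ge1$.

Next, $P(|X-Y|>1/3)\le r^2/2\le r$. It follows that $P(Y\ge q_2-1/3)\ge r$. Up to a null set, the event in the proposition thus implies $X\le q_1$ and $Y\ge q_2-1/3$. It then implies $|X-Y|>1/3$, which has probability at most $r^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
The conditional laws are symmetric, so the first transformed coordinates have the signs of $\vartheta^\top X$ and $\vartheta^\top Y$. Under $H_0$ and given $\vartheta$, these are independent fair signs, which gives the size.

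Given $X$ and $Y$, the signs differ with probability $\angle(X,Y)/\pi$, and
\[
\frac{\angle(X,Y)}{\pi}\le\frac12\left\|\frac X{\|X\|}-\frac Y{\|Y\|}\right\|\le\frac{\|X-Y\|}{\|X\|}.
\]
On $\cA(\eps)$, the probability of disagreement is therefore at most $2\sqrt\eps+P(\|X\|<1/2)\le3\sqrt\eps$. A union bound completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bergsma, W. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.
\item Bienstock, D., Robertson, N., Seymour, P., and Thomas, R. (1991). Quickly excluding a forest. \emph{J. Combin. Theory Ser. B}, 52.
\item Bienstock, D. and Seymour, P. (1991). Monotonicity in graph searching. \emph{J. Algorithms}, 12.
\item Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. Ser. B}, 80.
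\item Diestel, R. and Oum, S. (2021). Tangle-tree duality in abstract separation systems. \emph{Adv. Math.}, 377.
\item Dym, N., Lawrence, H., and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}.
\item Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42.
\item Guth, L. (2009). Minimax problems related to cup powers and Steenrod squares. \emph{Geom. Funct. Anal.}, 18.
\item He, C., Gao, Y., Zhu, L., and Huang, J. (2025). From conditional to unconditional independence: Testing conditional independence via transport maps. arXiv:2504.09567.
\item Justus, V. L. and Vieira, F. F. (2026). Covariate-adjusted statistical dependence representation through partial copulas: bounds and new insights. arXiv:2603.10941.
\item Matou\v{s}ek, J. (2003). \emph{Using the Borsuk--Ulam Theorem}. Springer.
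\item Patra, R. K., Sen, B., and Sz\'ekely, G. J. (2016). On a nonparametric notion of residual and its applications. \emph{Statist. Probab. Lett.}, 109. Numbering follows arXiv:1409.3886.
\item Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. \emph{J. Mach. Learn. Res.}, 22.
\item S{\ae}ther, S. H. and Telle, J. A. (2016). Between treewidth and clique-width. \emph{Algorithmica}, 75.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48.
\item Spanhel, F. and Kurz, M. S. (2016). The partial copula: Properties and associated dependence measures. \emph{Statist. Probab. Lett.}, 119.
\item Sz\'ekely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.}, 35.
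\end{list}

\end{document}
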